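# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A MODIFIED PROJECTED CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the global convergence theorem of Huang, Wan and Deng for their modified projected Polak–Ribière–Polyak (PRP) method with an Armijo-type line search. The proof selects the iterations at which the search direction keeps at least half of its previous length, and passes to the limit along them. It needs neither a uniform bound on the directions nor any Lipschitz estimate. One of the two original assumptions is therefore removed: if the objective function is continuously differentiable and its initial level set is bounded, then the algorithm either stops or generates gradients whose norms have lower limit zero.

2020 *Mathematics subject classification*: primary 90C30; secondary 65K05.

*Keywords and phrases*: PRP method, projected method, Armijo-type line search, global convergence.

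## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for large instances of the problem

$$\min f(x), \quad x \in \mathbb{R}^n. \tag{1.1}$$

Throughout this paper, as in [6], $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable. Its gradient is denoted by $g$, and $\|\cdot\|$ is the Euclidean norm. For iterates $x_{k+1}=x_k+\alpha_kd_k$, with step lengths $\alpha_k$ and search directions $d_k$, we write

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

The Polak–Ribière–Polyak (PRP) method [9, 10] starts from $d_0=-g_0$ and continues with

$$d_k=-g_k+\beta_k^{\rm PRP}d_{k-1},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

After an inexact line search, this direction may point uphill. Zhang et al. [12] avoid the difficulty by using

$$d_k=-g_k+\beta_k^{\rm PRP}d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\,y_{k-1}, \tag{1.2}$$

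which always satisfies the sufficient descent condition

$$g_k^Td_k=-\|g_k\|^2. \tag{1.3}$$

Cheng [3] and An et al. [1] obtain (1.3) by projecting onto the orthogonal complement of $g_k$.

Huang et al. [6] combine this projection with a parameter derived from that of Dai and Liao [4]. Their main result [6, Theorem 3.5] states that $\liminf_{k\to\infty}\|g_k\|=0$, provided that the initial level set is bounded and $g$ is Lipschitz continuous near it. Their proof, the only one known to us, follows the scheme of Zhang et al. [12]. Supposing that the gradients stay away from zero, it first bounds the whole sequence $\{d_k\}$ by solving a recursive inequality. It then reaches a contradiction through a Lipschitz estimate for the line search.

Related results concern different algorithms. Zhou [13] gives a short convergence proof for the unmodified PRP method with an approximate descent line search, and Li and Zhou [8] study (1.2) with the standard Armijo rule. Li et al. [7] dispense with Lipschitz continuity for a PRP-type method with a Wolfe line search. They truncate the conjugacy parameter so that $\|d_k\|$ is at most a fixed multiple of $\|g_k\|$. The algorithm of [6] has no such safeguard.

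We show that the bound on $\{d_k\}$ is unnecessary. It suffices to look at the iterations with $\|d_{k-1}\|\le 2\|d_k\|$. At these iterations, the recursion for the directions becomes an inequality for $d_k$ alone, and continuity of $g$ does the rest. This proves the theorem of [6] for the unchanged algorithm, with a bounded level set but without the Lipschitz assumption.

Two ingredients of the proof are classical. The observation that a short step makes a PRP-type parameter small goes back to Powell [11], and underlies Property $(*)$ of Gilbert and Nocedal [5]. Passing to the limit in a rejected trial step is the usual way to analyse the Armijo rule; see Bertsekas [2, Proposition 1.2.1]. What we add is the choice of iterations that links the two directly. No result from these works or from [6] is assumed.

Section 2 recalls the algorithm and checks that it is well defined. Section 3 contains the proof of global convergence, and Section 4 compares it with the earlier proof.

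## 2. The modified projected PRP conjugate gradient algorithm

We first describe the search direction. Fix $t\in[0,1)$ and let $d_0=-g_0$. For $k\ge1$, as long as the gradients are nonzero, let

$$d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1},\qquad \beta_k=\frac{g_k^T(y_{k-1}-ts_{k-1})}{D_k}, \tag{2.1}$$

where

$$D_k=\begin{cases}\|g_{k-1}\|^2+t\,g_k^Td_{k-1} & \text{if } y_{k-1}^Td_{k-1}\ge0\\ \|g_{k-1}\|^2 & \text{if } y_{k-1}^Td_{k-1}<0.\end{cases}$$

This is the direction of [6, equation (2.5)], with its two cases collected in $D_k$.

**Proposition 2.1.** *The directions $d_k$ are well defined and satisfy* (1.3). *In particular, $\|g_k\|\le\|d_k\|$. Moreover, for $k\ge1$,*

$$D_k\ge(1-t)\|g_{k-1}\|^2. \tag{2.2}$$

**Proof.** Clearly $d_0$ satisfies (1.3). Suppose that $d_{k-1}$ does. In the first case of the definition of $D_k$,

$$g_k^Td_{k-1}=y_{k-1}^Td_{k-1}-\|g_{k-1}\|^2\ge-\|g_{k-1}\|^2,$$

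which gives (2.2). In the second case, (2.2) is immediate. Thus $D_k>0$ and $d_k$ is defined. The matrix in (2.1) is the orthogonal projection onto $g_k^{\perp}$, so $g_k^T(d_k+g_k)=0$, which is (1.3). The Cauchy–Schwarz inequality then gives $\|g_k\|\le\|d_k\|$. □

We turn to the step length. Fix $\delta,\rho,\varepsilon_0\in(0,1)$. A trial step $\alpha>0$ is accepted if

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{2.3}$$

Let

$$z_k=\frac{g(x_k+\varepsilon_0d_k)-g_k}{\varepsilon_0},\qquad t_k=\Big|\frac{g_k^Td_k}{d_k^Tz_k}\Big|=\frac{\|g_k\|^2}{|d_k^Tz_k|}, \tag{2.4}$$

where $t_k$ is defined only if $d_k^Tz_k\neq0$. The first trial step is

$$\alpha_k^{(0)}=\begin{cases}t_k & \text{if } d_k^Tz_k\ne0 \text{ and (2.3) holds strictly for } \alpha=t_k\\ 1 & \text{otherwise.}\end{cases} \tag{2.5}$$

The step length $\alpha_k$ is the first of the numbers $\alpha_k^{(0)},\ \rho\alpha_k^{(0)},\ \rho^2\alpha_k^{(0)},\ldots$ to be accepted.

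**Proposition 2.2.** *If $g_k\ne0$, then $\alpha_k$ exists and is positive.*

**Proof.** We have $\alpha_k^{(0)}>0$. By (1.3), $f(x_k+\alpha d_k)-f(x_k)=-\alpha\|g_k\|^2+o(\alpha)$ as $\alpha\to0$, so (2.3) holds for all sufficiently small $\alpha>0$. □

The method of Huang et al. [6, Algorithm 2.5] can now be stated.

**Algorithm 2.3** (Modified projected PRP conjugate gradient algorithm).

*Step 0.* Fix $t,\delta,\rho,\varepsilon_0$ as above, a tolerance $\varepsilon\ge0$ and a point $x_0\in\mathbb{R}^n$. Put $k:=0$.

*Step 1.* Stop if $g_k=0$ or $\|g_k\|<\varepsilon$.

*Step 2.* Put $d_k:=-g_k$ if $k=0$, and use (2.1) otherwise.

*Step 3.* Determine $\alpha_k$ by the line search (2.3)–(2.5).

*Step 4.* Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 2.4.** The tolerance in [6] is positive. We also allow $\varepsilon=0$, so that the theorem below covers the infinite sequence obtained when the tolerance test is switched off.

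## 3. Global convergence

Besides the continuous differentiability of $f$ in (1.1), we need a single assumption.

**Assumption 3.1.** The set $\Omega=\{x\in\mathbb{R}^n: f(x)\le f(x_0)\}$ is bounded.

**Theorem 3.2.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, and let Assumption* 3.1 *hold. If Algorithm* 2.3 *generates an infinite sequence, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, the algorithm stops after finitely many iterations whenever $\varepsilon>0$.*

**Proof.** By (2.3), $\delta\|s_k\|^2\le f(x_k)-f(x_{k+1})$. Hence the iterates stay in the compact set $\Omega$, the decreasing sequence $\{f(x_k)\}$ converges, and $s_k\to0$. Let

$$K=\{k\ge1:\ \|d_{k-1}\|\le2\|d_k\|\}.$$

If $K$ is finite, then $\|g_k\|\le\|d_k\|\to0$ and we are done. Otherwise, $x_k$ tends to some point $x^*$ along a subsequence of $K$. All limits below are taken along this subsequence. It suffices to show that $g^*=g(x^*)$ is zero, so suppose that $g^*\ne0$.

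Since $x_{k-1}=x_k-s_{k-1}\to x^*$, both $g_k$ and $g_{k-1}$ tend to $g^*$. The numerator of $\beta_k$ therefore tends to zero, and (2.2) gives $\beta_k\to0$. An orthogonal projection does not increase norms, so (2.1) and the definition of $K$ yield

$$\|d_k+g_k\|\le|\beta_k|\,\|d_{k-1}\|\le2|\beta_k|\,\|d_k\|\le2|\beta_k|\big(\|d_k+g_k\|+\|g_k\|\big). \tag{3.1}$$

Hence $d_k+g_k\to0$, that is, $d_k\to-g^*$.

It follows that $\alpha_k=\|s_k\|/\|d_k\|\to0$. In contrast, $\alpha_k^{(0)}$ stays away from zero, because in (2.4) $\|g_k\|^2$ has a positive limit and $d_k^Tz_k$ has a finite limit, by continuity of $g$. Thus, for large $k$, the step $\sigma_k=\alpha_k/\rho$ was tried and rejected. By the mean value theorem, there is a point $\xi_k$ on the segment from $x_k$ to $x_k+\sigma_kd_k$ such that

$$g(\xi_k)^Td_k=\frac{f(x_k+\sigma_kd_k)-f(x_k)}{\sigma_k}>-\delta\sigma_k\|d_k\|^2. \tag{3.2}$$

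Since $\sigma_k\to0$ and $\xi_k\to x^*$, the limit of (3.2) is $-\|g^*\|^2\ge0$. This contradicts $g^*\neq0$. □

**Remark 3.3.** The proof applies to every subsequence of $K$ along which $x_k$ converges. By compactness of $\Omega$, it therefore shows that $g_k\to0$ along the whole of $K$ when $K$ is infinite.

**Remark 3.4.** Theorem 3.2 remains true, with the same hypotheses and line search, if (2.1) is replaced by the three-term direction (1.2). That direction satisfies (1.3) and

$$\|d_k+g_k\|\le b_k\|d_{k-1}\|,\qquad b_k=\frac{2\|g_k\|\,\|y_{k-1}\|}{\|g_{k-1}\|^2}.$$

Since $b_k\to0$ whenever $g_k$ and $g_{k-1}$ have the same nonzero limit, the proof applies with $b_k$ in place of $|\beta_k|$.

## 4. Comparison with the earlier proof

Both proofs use (1.3), (2.2), the limit $s_k\to0$ and the mean value theorem at a rejected step. They differ as follows.

(i) *The boundedness lemma is eliminated.* The main work in [6] is Lemma 3.4 of that paper. It assumes a positive lower bound on all the gradient norms, derives a recursion for $\|d_k\|$, shows that the recursion eventually contracts, and sums a geometric series. We do not prove or use that lemma. Inequality (3.1) involves only two consecutive iterations and is never iterated.

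(ii) *Both Lipschitz estimates are eliminated.* In [6], the Lipschitz constant enters the direction estimate (3.7) and the line search estimates (3.12)–(3.13). Here the selected directions converge, so continuity suffices and there are no constants to track. The separate cases $\liminf\alpha_k>0$ and $\liminf\alpha_k=0$ do not arise either.

(iii) *The first trial step is accounted for.* The proof in [6] infers from $\alpha_k\to0$ along a subsequence that $\alpha_k/\rho$ was rejected. This requires a positive lower bound on $\alpha_k^{(0)}$, which is not discussed there. Here the bound follows at once from the convergence of $d_k$.

(iv) *The theorem is strictly more general.* Theorem 3.2 contains [6, Theorem 3.5] for all admissible parameters. It also covers functions such as $f(x)=\|x\|^{3/2}$, whose gradient is not Lipschitz continuous on any neighbourhood of $\Omega$.

## 5. Conclusion

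The modified projected PRP algorithm is globally convergent, in the sense of Theorem 3.2, for every continuously differentiable function with a bounded initial level set. The reason is local. If the iterates indexed by $K$ accumulated at a nonstationary point, the corresponding directions would tend to the steepest descent direction there, and the line search could not return steps tending to zero.
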